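# A Variance-Reduced Trust-Region Method Below the $\sqrt N$ Barrier for Block-Structured Minty Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the oracle complexity of nonconvex–nonconcave finite-sum minimax problems under the Minty condition, as a function of the coupling between the two players. Suppose that the $N$ components are $L$-smooth, their mean has coupling constant $\beta\le L$, and a Minty point lies within distance $D$ of the start. The optimal cost of finding an $\varepsilon$-stationary point is
$$\Theta\Big(N+\big(N^{1/4}L+\sqrt N\,\beta\big)\frac{LD^2}{\varepsilon^2}\Big).$$
Thus $\sqrt N$ multiplies only the coupling, and weakly coupled games have the exponent $1/4$. The lower bound holds for all randomized first-order methods with feasible queries. For arbitrary coupling, the same method costs $\mathcal O(N+(N^{1/3}L+\sqrt N\ell)LD^2/\varepsilon^2)$, where $\ell$ is the smaller of the two players' weak-convexity moduli. This second bound is optimal for $\ell\ge N^{-1/6}L$; its optimality for smaller $\ell$ is left open. No bound hides a logarithm.

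**Keywords:** nonconvex–nonconcave minimax optimization; Minty variational inequality; variance reduction; trust regions; oracle lower bounds.

**Mathematics Subject Classification:** 90C26, 90C47, 90C15, 68Q25.

## 1 Introduction

### 1.1 Problem and motivation

The problem is
$$\min_x\max_y\ \Psi(x,y)=H(x,y)+f(x)-g(y),\qquad H=\frac1N\sum_{i=1}^NH_i,\tag{1}$$
with smooth $H_i$ and closed convex $f,g$. The main theorem of Shehu and Yao [14, Theorem 4.8] states the complexity $N+\mathcal O(N^2L^2D^2/\varepsilon^2)$ for (1) under the Minty condition. They also state $\mathcal O(\sqrt NL^4D^2/\varepsilon^2)$ for an epoch variant, and conjecture that the factor $\sqrt N$ is optimal. We show how the block structure of (1) decides whether this factor is needed.

**Positioning.** Under the Minty condition, extragradient with full gradients costs $\mathcal O(NL^2D^2/\varepsilon^2)$ [7]. Tran-Dinh [16] obtains $\mathcal O(N+N^{2/3}L^2D^2/\varepsilon^2)$ and also allows weak Minty solutions; see [11, 17] for later variants. Liu, Rafique, Lin and Yang [10] obtain $\widetilde{\mathcal O}((N\rho^2+L^2)/\varepsilon^2)$ on a fixed domain when *both* players' losses are $\rho$-weakly convex. For monotone problems, Zhou [18] attains $\mathcal O(N+\sqrt NLD/\varepsilon)$. These analyses treat (1) as a general operator inclusion. Ours also uses the function $H$, inside small balls.

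### 1.2 The Minty variational inequality

Write $z=(x,y)$, $F_i=(\nabla_xH_i,-\nabla_yH_i)$, $F=\frac1N\sum_iF_i$ and $A=\partial f\times\partial g$. Let $Z$ be the closure of $\operatorname{dom}f\times\operatorname{dom}g$.

**Definition 1.1 (Minty point).** A point $z^*\in Z$ is a Minty point if $\langle F(z)+\xi,z-z^*\rangle\ge0$ whenever $\xi\in A(z)$.

Stationarity is measured by $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+A(z))$, which is the quantity $\operatorname{dist}(0,\partial\Psi(z))$ of [14].

### 1.3 Contributions

- (i) **Algorithm.** We reduce (1) to stationarity problems on balls. These subproblems need not satisfy the Minty condition (Proposition 4.2).
- (ii) **Complexity below $\sqrt N$.** The factor multiplying $L^2D^2/\varepsilon^2$ becomes $N^{1/4}$ for weakly coupled nonconvex–nonconcave games. It becomes $N^{1/3}$ for nonconvex–concave games with any coupling. It never exceeds $\sqrt N$ (Theorem 4.4).
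- (iii) **Matching lower bound.** The dependence on $N,L,\beta,D,\varepsilon$ is optimal for every $\beta\in[0,L]$ (Theorem 5.1).

## 2 Preliminaries

**Assumption 2.1 (Problem class).** (i) $f,g$ are proper, l.s.c. and convex. (ii) Each $H_i$ is $C^1$, with gradient $L$-Lipschitz on $Z$. (iii) A point $z^0\in Z$ is given, and some Minty point satisfies $\|z^0-z^*\|\le D$.

Neither the domain nor the iterates are assumed bounded.

**Definition 2.2 (Block constants).** The *coupling* is at most $\beta$ if, on $Z$, the maps $\nabla_xH(x,\cdot)$ and $\nabla_yH(\cdot,y)$ are $\beta$-Lipschitz. The *one-sided curvature* is at most $\ell$ if, on $Z$, either all the functions $H(\cdot,y)+\frac\ell2\|\cdot\|^2$ are convex, or all the functions $H(x,\cdot)-\frac\ell2\|\cdot\|^2$ are concave.

Both constants concern only the mean $H$. The values $\beta=\ell=L$ are always admissible, so we take $\beta,\ell\in[0,L]$.

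**Definition 2.3 (Oracle).** One evaluation returns $H_i(z)$ and $\nabla H_i(z)$ for a chosen $i$ and $z\in Z$. The problem constants are known. Operations involving only $f$ and $g$ are not counted.

Our method uses only gradients. Its uncounted operations are projection onto $Z$ and the proximal maps of $f,g$ under a ball constraint, with the multiplier of that constraint. Counting the two partial gradients separately, as in [14], changes only constants.

Let $\widehat\Delta_b(z,w)$ be the mean of $F_i(z)-F_i(w)$ over $b$ fresh independent uniform indices. It is unbiased, with variance at most $L^2\|z-w\|^2/b$. Put
$$B_r(c)=\{(x,y):\|x-c_x\|\le r,\ \|y-c_y\|\le r\}.$$
If $n$ belongs to the normal cone of $B_r(c)$ at $z$, then
$$\|z-c\|\le\sqrt2\,r,\qquad\langle n,z-c\rangle=r(\|n_x\|+\|n_y\|)\ge r\|n\|.\tag{2}$$

**Definition 2.4 (Local solver).** A local solver of radius $r$, accuracy $\delta$ and cost $\mathcal C$ receives $c\in Z$ and a vector $v$. Using at most $\mathcal C$ evaluations, it returns $z\in B_r(c)$, $\xi\in A(z)$ and a normal vector $n$ to $B_r(c)$ at $z$, such that
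$$\mathbb E\|v+F(z)-F(c)+\xi+n\|^2\le\delta^2.$$

## 3 The trust-region algorithm

**Algorithm 1.**

*Require:* $\kappa\in[1,\sqrt N]$, and a local solver of radius $r\le\kappa\varepsilon/L$ and accuracy $\varepsilon/400$. Set
$$p=\kappa/\sqrt N,\qquad b=\lceil500\kappa\sqrt N\rceil,\qquad K=\lceil20D^2/r^2\rceil.$$

1. Set $s_0=w_0=z^0$ and compute $F(w_0)$.
2. For $k=0,\dots,K-1$:
   - Set $c_k=(1-p)s_k+pw_k$ and $v_k=F(w_k)+\widehat\Delta_b(c_k,w_k)$.
   - Obtain $(z_k,\xi_k,n_k)$ from the local solver with input $(c_k,v_k)$.
   - Set $\eta_k=r/(2\|n_k\|+\varepsilon)$.
   - Set $s_{k+1}=\operatorname{Proj}_Z\big(c_k-\eta_k[\xi_k+F(w_k)+\widehat\Delta_b(z_k,w_k)]\big)$.
   - With probability $p$, set $w_{k+1}=s_{k+1}$ and compute $F(w_{k+1})$. Otherwise set $w_{k+1}=w_k$.
3. Draw $k$ uniformly from $\{0,\dots,K-1\}$. If $\|F(z_k)+\xi_k\|\le\varepsilon$, return $z_k$. Otherwise go back to step 1.

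**Remark 3.1 (Design).** The pull towards the snapshot $w_k$ is due to Alacaoglu and Malitsky [1]. Following an inexact implicit step by a separating step comes from Solodov and Svaiter [15]. Ball subproblems appear in convex optimization in [5].

The gain comes from combining two kinds of estimator. The Minty argument uses unbiased estimates, which cost $\kappa\sqrt N$ per outer step. Inside a ball, a descent argument tolerates biased estimates, and its cost is independent of $N$. Each outer step makes progress of order $r^2$, so enlarging the ball pays until the two costs balance.

## 4 Convergence analysis

| Symbol | Meaning |
|---|---|
| $\zeta_k=F(z_k)+\xi_k$ | residual vector at $z_k$ |
| $d_k=\zeta_k+n_k$ | error in the ball problem |
| $\mathbb E_k,\ \mathbb P_k$ | conditioning on the history before iteration $k$ |
| $\chi$ | condition number of a strongly concave block |

**Lemma 4.1 (One-step inequality).** For every $k$,
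$$\mathbb E_k\|s_{k+1}-z^*\|^2\le\|c_k-z^*\|^2+p\|c_k-w_k\|^2-\frac{r^2}4\,\mathbb P_k(\|\zeta_k\|>\varepsilon)+\frac{r^2}{40}.$$

*Proof.* Drop the index $k$. The Minty condition and (2) give
$$\langle\zeta,c-z^*\rangle\ge\langle\zeta,c-z\rangle\ge r\|n\|-\sqrt2\,r\|d\|.$$
Set $U=\|n\|/(2\|n\|+\varepsilon)$ and $Y=\|d\|/\varepsilon$. Since $\eta\le r/\varepsilon$ and $2\eta\|n\|\le r$,
$$-2\eta\langle\zeta,c-z^*\rangle+\eta^2\|\zeta\|^2\le r^2(-U+3Y+2Y^2)\le r^2\big(-(U+Y^2)+\tfrac1{100}+228Y^2\big).$$
If $\|\zeta\|>\varepsilon$, then $\|n\|>\varepsilon/2$ or $\|d\|>\varepsilon/2$, so $U+Y^2\ge1/4$. Definition 2.4 and the variance of $v$ give
$$r^2\,\mathbb E_kY^2\le\frac{2r^2}{400^2}+\frac{2\kappa^2}b\|c-w\|^2.$$
The last batch is drawn after $z$ and $\eta$ are fixed. It therefore contributes only its variance, which is at most
$$\eta^2L^2\|z-w\|^2/b\le\frac{\kappa^2}b\big(2\|c-w\|^2+4r^2\big).$$
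Use nonexpansiveness of the projection and add these estimates. The coefficient of $\|c-w\|^2$ is $458\kappa^2/b\le p$. The remaining multiple of $r^2$ is at most $\frac1{100}+\frac{456}{400^2}+\frac4{500}<\frac1{40}$. $\square$

**Proposition 4.2 (Reduction to balls).** Algorithm 1 almost surely returns a point with $\operatorname{res}(z)\le\varepsilon$. Its expected cost is
$$\mathcal O\big(N+(1+D^2/r^2)(\kappa\sqrt N+\mathcal C)\big).$$

*Proof.* Let $V_k=(1-p)\|s_k-z^*\|^2+\|w_k-z^*\|^2$. The snapshot rule gives
$$\mathbb E_kV_{k+1}=\mathbb E_k\|s_{k+1}-z^*\|^2+(1-p)\|w_k-z^*\|^2.$$
Expanding the convex combination that defines $c_k$ gives
$$\|c_k-z^*\|^2+p\|c_k-w_k\|^2\le(1-p)\|s_k-z^*\|^2+p\|w_k-z^*\|^2.$$
Lemma 4.1 now yields
$$\mathbb EV_{k+1}\le\mathbb EV_k-\frac{r^2}4\mathbb P(\|\zeta_k\|>\varepsilon)+\frac{r^2}{40}.$$
Since $V_0\le2D^2$, step 3 fails with probability at most $\frac1{10}+\frac{8D^2}{Kr^2}\le\frac12$. One run has expected cost at most $2N+K(4b+pN+\mathcal C)$. Runs are independent, so Wald's identity bounds the total by twice this amount. $\square$

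The local solver uses three known devices: proximal steps in the nonconvex block [13], the recursive estimator of Cutkosky and Orabona [6], and an inner iteration that treats the estimator error as a fixed shift, as in Zhou [18, Section 3.2].

**Lemma 4.3 (Local complexity).** Consider a problem of the form (1), not necessarily Minty. Let its component fields $G_i$ be $L'$-Lipschitz, with mean $G$, and let $\tilde A$ be its subdifferential operator. Let $1\le\chi\le\kappa$, and suppose that:

- the closed domain contains $c$ and lies within distance $\sqrt2\,r$ of $c$;
- the smooth part is $(L'/\chi)$-strongly concave in $y$, or the block $y$ is absent.

Given $G(c)$, one can use $\mathcal O(\kappa^3\chi)$ differences $G_i(z)-G_i(z')$ to compute $z$ and $\tilde\xi\in\tilde A(z)$ with
$$\mathbb E\|G(z)+\tilde\xi\|^2\le(C_0L'r/\kappa)^2,$$
where $C_0$ is an absolute constant.

*Proof.* Rescale so that $L'=1$ and $r=\kappa$. Call the objective $\tilde\Psi$, and put
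$$|z|^2=\|x\|^2+\|y\|^2/\chi,\qquad J(x,y)=(x,-y).$$

*Step 1 (auxiliary problems).* Let $u(a,e)$ and $P(a,e)$ be the saddle point and saddle value of
$$\tilde\Psi(z)+\langle e,J(z-c)\rangle+\|x-a\|^2.$$
Its smooth field is $G(z)+e+2(x-a,0)$. This field is 1-strongly monotone for $|\cdot|$, and is $3\chi$-Lipschitz from $|\cdot|$ to the dual norm. Strong monotonicity gives
$$|u(a,e)-u(a',e')|\le2\|a-a'\|+\sqrt\chi\,\|e-e'\|.\tag{3}$$
With $u=u(a,e)$, we also have
$$P(a',e)\le P(a,e)-\|u^x-a\|^2+\|u^x-a'\|^2,\tag{4}$$
$$P(a,e')\le P(a,e)+\langle e'-e,J(u-c)\rangle+\tfrac\chi2\|e'-e\|^2.\tag{5}$$
Both follow by letting the minimizing player choose $u^x$. For (5), use strong concavity about $u^y$ and maximize over $y$.

*Step 2 (inner iteration).* Suppose that $\bar z=(\bar x,\bar y)$ and $\bar v=G(\bar z)+e$ are known, and let $u=u(\bar x,e)$. Fix $\vartheta\in(0,1]$ and $h=\vartheta/(11\chi^2)$. Starting at $q=\bar z$, take simultaneous proximal steps of sizes $h$ in $x$ and $h\chi$ in $y$, using the sampled field
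$$\bar v+G_i(q)-G_i(\bar z)+2(q^x-\bar x,0).$$
The proximal map is nonexpansive for $|\cdot|$, so
$$\mathbb E|q^+-u|^2\le(1-2h+9h^2\chi^2)|q-u|^2+h^2\chi^2|q-\bar z|^2\le(1-h)|q-u|^2+\tfrac2{11}\vartheta h|\bar z-u|^2.$$
After $\lceil h^{-1}\log(2/\vartheta)\rceil$ steps,
$$\mathbb E|q-u|^2\le\vartheta|\bar z-u|^2.\tag{6}$$

*Step 3 (the procedure).* Put $\theta=1/200$, $\alpha=1/\kappa$ and $T=\lceil\kappa^2\rceil$. Start from $z_0=c$ and $v_0=G(c)$. For $t<T$, obtain $z_{t+1}$ from $(z_t,v_t)$ by Step 2 with $\vartheta=\theta$. Then draw $B=\lceil8\kappa\chi/\theta\rceil$ fresh indices $i_j$ and set
$$v_{t+1}=(1-\alpha)v_t+\alpha G(c)+\frac1B\sum_{j=1}^B\big[G_{i_j}(z_{t+1})-(1-\alpha)G_{i_j}(z_t)-\alpha G_{i_j}(c)\big].$$
Write $e_t=v_t-G(z_t)$ and $u_t=u(x_t,e_t)$, and define
$$\rho_t=\mathbb E|z_t-u_t|^2,\qquad\gamma_t=\mathbb E\|x_t-u_t^x\|^2,\qquad S=\sum_{t<T}(\rho_t+1).$$

We have $e_{t+1}=(1-\alpha)e_t+m_t$, where $m_t$ is centered given the past and $z_{t+1}$. Each sampled bracket has norm at most $\|z_{t+1}-z_t\|+\sqrt2$. By (6), $\mathbb E\|z_{t+1}-z_t\|^2\le4\chi\rho_t$. Hence $\mathbb E\|m_t\|^2\le\alpha\theta(\rho_t+1)$. Unroll the recursion from $e_0=0$ and use $\alpha\chi\le1$ to obtain
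$$\sum_{t\le T}\mathbb E\|e_t\|^2\le\theta S,\qquad\chi\sum_{t<T}\mathbb E\|e_{t+1}-e_t\|^2\le2\theta S.\tag{7}$$

*Step 4 (descent and tracking).* Let $P_t=\mathbb EP(x_t,e_t)$. Apply (4), and then (5) at $a=x_{t+1}$. The linear term in (5) has conditional mean at most $\sqrt2\alpha\kappa\|e_t\|\le\|e_t\|^2+\frac12$. Therefore
$$P_{t+1}\le P_t-\gamma_t+\theta\rho_t+\mathbb E\|e_t\|^2+\tfrac12+\tfrac\chi2\mathbb E\|e_{t+1}-e_t\|^2.$$
Comparing both $P_0$ and $P_T$ with $\min_x\max_y\tilde\Psi$ gives
$$P_0-P_T\le2\kappa^2+\sqrt2\kappa\,\mathbb E\|e_T\|\le\tfrac52T+\theta S.$$
Summing and using (7), we find $\sum_{t<T}\gamma_t\le3T+4\theta S$.

Next, (3) implies
$$|z_{t+1}-u_{t+1}|\le3|z_{t+1}-u_t|+2\|x_t-u_t^x\|+\sqrt\chi\,\|e_{t+1}-e_t\|.$$
Square, sum, and use (6), (7) and $\rho_0\le2T$. This gives
$$S\le3T+33\theta S+12\sum_{t<T}\gamma_t\le39T+81\theta S,$$
so $S\le70T$.

*Step 5 (output).* Choose $t<T$ uniformly. The vector
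$$\zeta=-e_t-2(u_t^x-x_t,0)\in G(u_t)+\tilde A(u_t)$$
has second moment $\mathcal O(1)$. Apply Step 2 to $(z_t,v_t)$ with $\vartheta=1/\chi$. The result $q$ satisfies $\mathbb E\|q-u_t\|^2\le70$.

From $G(c)$ and $\lceil2\kappa^2\rceil$ sampled differences, form $\tilde v$ with $\mathbb E\|\tilde v-G(q)\|^2\le1$. Return
$$z=(I+\tilde A)^{-1}(q-\tilde v),\qquad\tilde\xi=q-\tilde v-z.$$
Since $u_t=(I+\tilde A)^{-1}(u_t-G(u_t)+\zeta)$,
$$\|z-u_t\|\le2\|q-u_t\|+\|\tilde v-G(q)\|+\|\zeta\|.$$
Also $\|G(z)+\tilde\xi\|\le2\|z-q\|+\|\tilde v-G(q)\|$. Together these prove the accuracy claim. The cost is
$$\mathcal O\big(T(\chi^2+\kappa\chi)+\chi^3\log(2\chi)+\kappa^2\big)=\mathcal O(\kappa^3\chi).\qquad\square$$

**Theorem 4.4 (Complexity).** Under Assumption 2.1, Algorithm 1 with a suitable local solver almost surely returns a point with $\operatorname{res}(z)\le\varepsilon$. The expected number of evaluations is $\mathcal O(N+\mathcal Q\,LD^2/\varepsilon^2)$, where each of the following values is attainable:

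- (i) $\mathcal Q=N^{1/4}L+\sqrt N\beta$;
- (ii) $\mathcal Q=N^{1/3}L+\sqrt N\ell$;
- (iii) $\mathcal Q=N^{1/4}L\sqrt{L/\mu}$, if $H$ is $\mu$-strongly concave in $y$, with $0<\mu\le L$.

*Proof.* Given $(c,v)$, add the indicators of the two balls of $B_r(c)$ to $f$ and $g$. The interiors of these balls meet the respective domains. Hence every subgradient $\tilde\xi$ splits as $\xi+n$, as Definition 2.4 requires. Put $e=v-F(c)$. In each case below $G(c)=v$, and the unknown vector $e$ cancels from all differences.

(i) Let $\kappa=\min\{N^{1/4},L/\beta\}$. Define
$$\phi_i(x,y)=H_i(x,c_y)-H_i(c_x,y),\qquad G_i=\nabla\phi_i+e.$$
These fields are $L$-Lipschitz. Apply Lemma 4.3 with $\chi=1$, treating all of $(x,y)$ as the minimizing block. The cost is $\mathcal O(\kappa^3)$, and on the ball
$$\|G(z)-F(z)-e\|\le\beta\|z-c\|\le2Lr/\kappa.$$

(ii) Exchanging the players if necessary, suppose that $H$ is $\ell$-weakly concave in $y$. Let $\kappa=\min\{N^{1/6},L/\ell\}$ and
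$$G_i=F_i+e+\big(0,\tfrac{2L}\kappa(y-c_y)\big).$$
This problem is $3L$-smooth and $(L/\kappa)$-strongly concave. Apply Lemma 4.3 with $L'=3L$, taking its parameters $\chi$ and $\kappa$ both equal to $3\kappa$. The cost is $\mathcal O(\kappa^4)$, and again $\|G-F-e\|\le2Lr/\kappa$.

(iii) Put $\chi=L/\mu$. If $\chi>N^{1/6}$, use (ii) with $\ell=0$. Otherwise let $\kappa=N^{1/4}/\sqrt\chi\ge\chi$ and $G_i=F_i+e$. The cost is $\mathcal O(\kappa^3\chi)$.

In each case we have a local solver of accuracy $(C_0+2)Lr/\kappa$ and cost $\mathcal O(\kappa\sqrt N)$. Take $r=\kappa\varepsilon/(400(C_0+2)L)$. Proposition 4.2 gives the cost $\mathcal O(N+\sqrt NL^2D^2/(\kappa\varepsilon^2))$, and substituting $\kappa$ finishes the proof. $\square$

**Remark 4.5 (The benchmark of [14]).** The game in [14, Proposition 7.1] is nonconvex–nonconcave, with coupling $\|\frac1N\sum_iB_i\|$. For the independent Gaussian matrices used there, this norm is typically of order $N^{-1/2}$. That benchmark therefore lies in the $N^{1/4}$ regime.

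**Remark 4.6 (A different algorithm is needed).** Theorem 4.8 of [14] does not hold as stated for the algorithm given there, if its Assumption 2.1(iii) is read on the domain. Take $N=1$, $H=xy$, $Z=[-2,2]^2$, $z^0=(1,0)$ and zero inertia. The updates $x^+=x-\eta y$ and $y^+=y+\eta x^+$ preserve $x^2+y^2-\eta xy$. For $\eta\le1$, the constraints stay inactive and $\operatorname{res}^2\ge2/3$ at every iterate. The proof of [14, Lemma 4.5] drops a nonpositive term from a lower estimate. We use no result of [14].

## 5 Lower bounds for the Minty class

**Theorem 5.1 (Optimality).** Let $N\ge1$, $0\le\beta\le L$ and $0<\varepsilon\le LD/16$. Consider the instances of Assumption 2.1, in all finite dimensions, with $\operatorname{diam}Z\le D$ and with coupling and one-sided curvature both at most $\beta$. If a randomized algorithm achieves $\mathbb E\operatorname{res}(z)\le\varepsilon$ on all of them, then on some instance its expected number of evaluations is
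$$\Omega\Big(N+\big(N^{1/4}L+\sqrt N\beta\big)\frac{LD^2}{\varepsilon^2}\Big).$$

Thus Theorem 4.4(i) is optimal for every $\beta$, and Theorem 4.4(ii) is optimal for $\ell\ge N^{-1/6}L$.

The proof occupies Appendices A–D. Each main hard instance has two parts. An *obstacle* keeps the residual large but violates the Minty inequality by a bounded amount. A *slow chain* makes up this deficit, and switches the obstacle off only when the chain has been solved.

## 6 Conclusion

Under the Minty condition, the optimal factor multiplying $L^2D^2/\varepsilon^2$ is $N^{1/4}+\sqrt N\beta/L$. It equals $\sqrt N$ in order only when the coupling is comparable to $L$. Concavity in one block also removes the factor $\sqrt N$, whatever the coupling.

**Open problems:** the exact exponent for nonconvex–concave problems, which lies in $[1/4,1/3]$; and a single-loop method attaining Theorem 4.4.

## A The slow chain

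Notation in the appendices is independent of Sections 3–4. Constants denoted by $C$ are absolute, and $f,g$ are indicators of the stated domains.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Every function of the form
$$a\mapsto\psi\Big(\sum_{l\in I}\psi(a_l-\text{const})\Big)\tag{8}$$
has first and second derivatives bounded by $C$, whatever the size of $I$. Indeed, $\psi'^2\le C\psi$, because $\psi\ge0$ and $\psi''$ is bounded. The inner sum therefore has bounded gradient wherever its value is below 1, and its Hessian is diagonal and bounded.

For a designated point $z^*$, write
$$\mathcal M[\phi]=\langle\nabla_x\phi,x-x^*\rangle-\langle\nabla_y\phi,y-y^*\rangle.$$
If $\mathcal M[H]\ge0$ on $Z$, then $z^*$ is a Minty point, since normal vectors contribute nonnegatively.

**Keys.** We use zero-chains [4] whose directions are spread over the components. Hiding of this kind under individual smoothness appears in [12].

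Given a *width* $n\le N$, split the components into $n$ groups, each of size at least $N/(2n)$. Stage $j$ of a chain owns $n$ *labels* in $\{1,\dots,m\}$, one for each group. All labels are distinct. If component $i$ lies in group $\mathcal G$, whose label at stage $j$ is $l$, put
$$k_{ij}=\frac N{\sqrt n\,|\mathcal G|}\,e_l,\qquad k_j=\frac1N\sum_ik_{ij}.$$
The keys $k_j$ are orthonormal, their nonzero entries equal $n^{-1/2}$, and $\|k_{ij}\|\le2\sqrt n$.

**The chain.** Take width $N$ and $T_1$ stages. The minimizing player owns blocks $s^1,\dots,s^{T_1}\in\mathbb R^m$, constrained by $s^j\ge0$ and $\|s^j\|\le3$. Put $p_0=3$, $p_j=\langle k_j,s^j\rangle\in[0,3]$, and
$$P_i(s)=-\sum_j\psi(p_{j-1}-1)\langle k_{ij},s^j\rangle,\qquad P=\frac1N\sum_iP_i,\qquad\vartheta(s)=1-\psi(p_{T_1}-1).$$
The designated point has $s^j=3k_j$. Stage $j$ is *dormant* if $p_j<1$.

**Lemma A.1.** On this domain, $P$ is $C$-smooth and each $P_i$ is $C\sqrt N$-smooth. Moreover $\mathcal M[P]\ge0$ everywhere, and $\mathcal M[P]\ge1$ if $p_{T_1}\le2$.

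*Proof.* The Hessians are block tridiagonal, with blocks of the stated sizes. We have $\mathcal M[P]=\sum_j(p_j-3)\partial_{p_j}P$, and both factors in each term are nonpositive. At the first $j$ with $p_j\le2$, both factors are at most $-1$. $\square$

**Definition A.2 (Obstacle).** An obstacle with $T$ stages consists of functions $W,h$ on a compact convex product domain containing 0, together with a designated point. We require the following, with absolute constants $C$ and $c_0>0$:

- (O1) $h$ and $\nabla h$ are bounded by $C$, and $W,h$ are $C$-smooth.
- (O2) $\mathcal M[W]\ge0$ and $\mathcal M[W+h]\ge-C$.
- (O3) The residual of $W+h$ is at least $c_0$ wherever stage $T$ is dormant.

Dormancy is specified in each construction.

## B An obstacle without coupling

Here each stage is a hidden ramp in a variable $w$. Its completion is recorded in one coordinate of a second variable $a$, which then switches off the earlier ramps. After scaling, the ramps are long and the records are short. Only the records accumulate towards the diameter.

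The minimizing player owns $w,a\in\mathbb R^m$, subject to
$$w\ge0,\quad\|w\|\le100,\qquad a\in[0,4]^m,\quad\sum_la_l\le5T.$$
Take keys of width $n=\lceil\sqrt N\rceil$, and give each stage one extra label. Let $\alpha_j$ be the entry of $a$ at the extra label of stage $j$. Put $t_0=3$ and $t_j=\langle k_j,w\rangle$. Stage $j$ is dormant if $t_j<1$ and $\alpha_j<1$. Define
$$I_j=1-\psi\Big(\sum_{j'>j}\psi(\alpha_{j'}-2)\Big),\qquad W=\tfrac12\|w\|^2-\Lambda\sum_j(\alpha_j-1)_+^2,$$
$$h=-\sum_j\Big(4I_j\big[\psi(t_{j-1}-2)+\psi(\alpha_j-3)\big]t_j+\tfrac1{16}\psi(t_j-1)\alpha_j\Big),$$
$$\omega_i=-4\sum_j\psi(t_{j-1}-2)\langle k_{ij}-k_j,w\rangle.$$
The designated point has $w=0$, every $\alpha_j=4$, and all other entries of $a$ zero.

**Lemma B.1.** For a suitable absolute $\Lambda$, the pair $(W,h)$ is an obstacle. The functions $\omega_i$ have mean zero and are $C\sqrt n$-smooth.

*Proof.* At most $100^2$ indices $j\ge1$ have $t_j>1$. The product $I_j\psi(\alpha_j-3)$ vanishes with all its derivatives, except possibly at the last $j$ with $\alpha_j\ge3$. So boundedly many terms are active at any point. With (8), this proves (O1) and the smoothness of $\omega_i$. The mean of the $\omega_i$ is zero by the definition of $k_j$.

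Choose $2\Lambda\ge1+\sup\|\nabla h\|$. Then
$$\partial_{\alpha_j}(W+h)\le\begin{cases}-1,&\alpha_j\ge2,\\-\psi(t_j-1)/16,&\alpha_j<2.\end{cases}\tag{9}$$
Thus the $a$-block contributes nonnegatively to $\mathcal M[W+h]$, and the contribution of the $w$-block is bounded. Clearly $\mathcal M[W]\ge0$, so (O2) holds.

For (O3), suppose that stage $T$ is dormant and that the gradient plus some normal vector has norm below $1/32$.

If the constraint $\sum_la_l\le5T$ is active, some entry of $a$ outside the extra labels is positive. The partial derivative there is zero, so the multiplier of this constraint is below $1/32$. Hence $\partial_{\alpha_j}(W+h)>-1/16$ whenever $\alpha_j<4$. By (9), every $j$ satisfies
$$\alpha_j=4,\qquad\text{or}\qquad\alpha_j<2\ \text{ and }\ t_j<2.\tag{10}$$

Let $q<T$ be the last index with $\alpha_q=4$, or $q=0$ if there is none. Then $I_j=0$ for $j<q$, and $I_j=1$ for $j\ge q$. Among the terms of $h$ containing $I_j$, only $j=q$ and $j=q+1$ contribute to $\nabla_wh$. Each contributes at most $32t_j$ to $-\langle\nabla_wh,w\rangle$. Also $\psi'(t_j-1)\alpha_j/16\le t_j/2$. It follows that
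$$\langle\nabla_w(W+h),w\rangle\ge\tfrac12\|w\|^2-46\|w\|.$$
Normal vectors have nonnegative inner product with $w$, so $\|w\|=100$ is impossible.

The normal vector in the $w$-block is therefore entrywise nonpositive. Testing against $k_j$ gives
$$t_j>4I_j\big[\psi(t_{j-1}-2)+\psi(\alpha_j-3)\big]-\tfrac1{32}.$$
So $t_q\ge3$, which also holds for $q=0$. Then $t_{q+1}>3$, contradicting (10). $\square$

## C An obstacle with coupling

This obstacle has arbitrarily many stages within a fixed radius. The use of many copies of a fixed-point problem, with a grid of quadratic weights, is due to Bernasconi and Castiglioni [2]; see also [3]. The parameters in [3] depend polynomially on the dimension. We obtain absolute constants from a sparse family of switches, in the spirit of the fixed-point constructions in [8, 9].

Use width 1, and let $\pi(j)$ be the label of stage $j$. For $a\in\mathbb R^m$ write $a[j]=a_{\pi(j)}$, with $a[0]=4$ and $a[j]=0$ for $j>T$. For $1\le j\le T$ define
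$$\tau_j(a)=\psi\big(\psi(a[j+1]-2)+\psi(a[j-1]-3)\big)\Big(1-\psi\Big(\sum_{j'\ge j+3}\psi(a[j']-1)\Big)\Big).$$

**Lemma C.1 (Sparse switches).** (i) At each point, all but at most four of the $\tau_j$ vanish with all their derivatives. (ii) If $a[T]\le1$, there is a $j\in\{1,\dots,T\}$ such that either $\tau_j(a)=0$ and $a[j]>1$, or $\tau_j(a)=1$ and $a[j]<4$.

*Proof.* (i) Let $q$ be the last index with $a[q]\ge2$. The second factor vanishes to all orders for $j\le q-3$, and the first does so for $j\ge q+2$.

(ii) Suppose not, and let $q<T$ be the last index with $a[q]>1$. For $j\ge\max\{1,q-2\}$ the second factor equals 1. For such $j\le T$, either $a[j-1]\ge4$ or $a[j+1]\ge3$ gives $\tau_j=1$, and hence $a[j]\ge4$.

If $q\le2$, propagate this implication forward from $a[0]=4$. If $q\ge3$, then $\tau_q>0$ and $a[q+1]\le1$ force $a[q-1]>3$. Hence $a[q-2]\ge4$, and we propagate from there. Both cases give $a[q+1]\ge4$, a contradiction. $\square$

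Define
$$\Phi(u)=5\big(1-\psi(\|u\|^2-121)\big)\sum_j\tau_j(u)e_{\pi(j)},\qquad\rho(v)=\big(1-\psi(\|v\|^2-1)\big)v.$$
Then $\|\Phi\|\le10$, and
$$u[T]\le1\quad\Longrightarrow\quad\|u-\Phi(u)\|\ge1.\tag{11}$$
This follows from Lemma C.1(ii) when $\|u\|\le11$, and from $\|\Phi\|\le10$ otherwise.

By (8) and Lemma C.1(i), $\Phi$ and $\rho$ have first and second derivatives bounded by an absolute constant $C_1\ge1$. Put
$$\mathcal K(u,v,t)=\langle\Phi(u),\rho(v)\rangle+t\|v\|^2\big(1-\psi(\|v\|^2-9C_1^2)\big).$$

Fix a large integer $\Lambda$. The variables are $a\in\mathbb R^m$ and $u^{l,b},v^{l,b}\in\mathbb R^m$, for $1\le l\le m$ and integers $|b|\le\Lambda$. The minimizing player owns $a$ and every $(u^{l,b}+v^{l,b})/\sqrt2$. The maximizing player owns every $(u^{l,b}-v^{l,b})/\sqrt2$. Set
$$W=\frac{\sqrt\Lambda}2\|a\|^2+\sum_{l,b}\langle u^{l,b},v^{l,b}\rangle,$$
$$h=-\sum_j\tau_j(a)\sum_b\mathcal K\big(u^{\pi(j),b},v^{\pi(j),b},\Lambda\tanh a[j]-b\big).$$
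By Lemma C.1(i), $h$ and its first two derivatives are bounded by a constant $C_\Lambda$ that depends only on $\Lambda$. Confine each player to the ball of radius $C_\Lambda+1$ about 0. The designated point is 0. Stage $j$ is dormant if $a[j]<1$ and every $u^{l,b}[j]<1$.

**Lemma C.2.** For a suitable absolute $\Lambda$, the pair $(W,h)$ is an obstacle.

*Proof.* Property (O1) was just noted. In the players' coordinates, the saddle field of $W$ is diagonal with entries at least 1. Since $\|\nabla h\|\le C_\Lambda$, this proves (O2). It also shows that the residual is at least 1 when either player is on the boundary.

It remains to exclude an interior point at which stage $T$ is dormant and $\|\nabla(W+h)\|\le c_0:=1/(2\Lambda)$. In the rest of the proof, $C$ does not depend on $\Lambda$.

*Step 1 (the copies have small total value).* Fix $(j,b)$, and write $\tau=\tau_j(a)$ and $t=\Lambda\tanh a[j]-b$. Let $u,v$ be the corresponding variables. The $u$-gradient gives
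$$\|v-\tau D\Phi(u)^\top\rho(v)\|\le c_0.\tag{12}$$
In particular $\|v\|\le3C_1$, so the $v$-gradient gives
$$\|u-\tau D\rho(v)^\top\Phi(u)-2\tau tv\|\le c_0.\tag{13}$$
If $\tau\le1/(2C_1)$ or $\|u\|\ge12$, then (12) yields $\|v\|\le1/\Lambda$, and so $|t|\|v\|\le2$. Otherwise (13) yields $|t|\|v\|\le C$. In both cases $\|v\|\le C/(1+|t|)$, and hence $|\mathcal K|\le C/(1+|t|)$. Summing over $b$ gives $\sum_b|\mathcal K|\le C\log\Lambda$ for each $j$.

*Step 2 (the equation for $a$).* At most four switches have nonzero gradient. For large $\Lambda$, the derivative in $a[j]$ therefore gives
$$\Big|\sqrt\Lambda\,a[j]-\tau_j(a)\,\Lambda\operatorname{sech}^2(a[j])\sum_b\|v^{\pi(j),b}\|^2\Big|\le C\log\Lambda\le\sqrt\Lambda.\tag{14}$$
Thus $a[j]\ge-1$ for all $j$, and $a[j]\le1$ whenever $\tau_j(a)=0$. By Lemma C.1(ii), some $j$ has $\tau_j(a)=1$ and $-1\le a[j]<4$.

*Step 3 (contradiction).* For this $j$, choose $b$ with $|t|\le1/2$. If $\|v\|<1/2$, then $D\rho(v)=I$, and (13) gives $\|u-\Phi(u)\|<1$, contrary to (11). So $\|v\|\ge1/2$. Now (14) implies $\frac14\Lambda\operatorname{sech}^2(4)\le5\sqrt\Lambda$, which fails for large $\Lambda$. $\square$

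## D Proof of Theorem 5.1

It suffices to find distributions of instances on which every algorithm with at most $Q$ queries has residual at least $8\varepsilon$ with probability at least $3/8$. Indeed, an algorithm of expected cost at most $Q/8$ exceeds $Q$ queries with probability at most $1/8$. Its expected residual is then at least $2\varepsilon$. All instances start at $z^0=0$.

**Step 1: the term $N$.** On $[-D/2,D/2]$, let
$$H_i(x)=\tfrac L2x^2-\tfrac{NLD}2\,\varsigma\,\mathbf 1_{\{i=I\}}\,x,$$
where the index $I$ and the sign $\varsigma$ are uniform. The mean is convex, with minimizer $\varsigma D/2$. With at most $N/4$ queries, $I$ is missed with probability at least $3/4$. Given this event, the output satisfies $\varsigma x\le0$ with probability at least $1/2$. Its residual is then at least $LD/2\ge8\varepsilon$.

**Step 2: assembly.** If $\beta\ge N^{-1/4}L$, use the obstacle of Appendix C, and set $\nu=\beta$ and $\omega_i=0$. Otherwise use the obstacle of Appendix B, and set $\nu=L/\sqrt n$ with $n=\lceil\sqrt N\rceil$. We must prove a bound of order
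$$\mathcal T=\sqrt NL\nu D^2/\varepsilon^2.$$
By Step 1, we may assume that $\mathcal T/N$ exceeds any fixed absolute constant.

On the product of the domains of the slow chain and the obstacle, put
$$\tilde H_i=\Lambda_0P_i+W+\vartheta h+\omega_i.$$
The mean $\tilde H$ satisfies
$$\mathcal M[\tilde H]=\Lambda_0\mathcal M[P]+h\,\mathcal M[\vartheta]+(1-\vartheta)\mathcal M[W]+\vartheta\,\mathcal M[W+h].$$
If $p_{T_1}>2$, then $\vartheta$ vanishes locally and this expression is nonnegative. Otherwise it is at least $\Lambda_0-C$, by Lemma A.1, (O1) and (O2). So the Minty condition holds for a large absolute $\Lambda_0$.

**Step 3: scaling.** For a large absolute constant $\Gamma$, set
$$E=\frac{64\Gamma\varepsilon^2}{c_0^2\nu},\qquad r_0^2=\frac{\Gamma E\sqrt N}L,\qquad r_1^2=\frac{\Gamma E}\nu,\qquad r_2^2=\frac{\Gamma E}L.$$
Then $r_2\le r_1\le r_0$. Multiply $\tilde H_i$ by $E$ and dilate the variables as follows:

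- dilate $s$ by $r_0$;
- for Appendix B, dilate $w$ by $r_1$ and $a$ by $r_2$;
- for Appendix C, dilate all obstacle variables by $r_1$.

These operations preserve the Minty condition. By Lemmas A.1, B.1 and C.2, each component is $(CL/\Gamma)$-smooth, hence $L$-smooth. With Appendix B, the instance does not depend on $y$. With Appendix C, the mean has smoothness at most $CE/r_1^2\le\beta$. In both cases the two block constants are at most $\beta$.

If the last stages of both chains are dormant, then $\vartheta=1$. By (O3), the residual is then at least $c_0E/r_1=8\varepsilon$.

For a small absolute $c>0$, let $T_1=\lfloor cD^2/r_0^2\rfloor$. Take $T=\lfloor cD^2/r_2^2\rfloor$ for Appendix B, and $T=NT_1$ for Appendix C. Since $D^2/r_0^2$ has order $\mathcal T/N$, it is large. Hence the domain has diameter at most $D$. For each of the two chains, the width times the number of stages is $\Omega(\mathcal T)$.

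**Step 4: information.** Choose all labels by a uniformly random injection into $\{1,\dots,m\}$. The domain does not depend on this choice. We work in unscaled variables and treat the output as query number $Q+1$.

Disclose labels according to the following schedule. In a chain of width $n$, the stages become *current* one after another, each for $\lceil n/40000\rceil$ queries. A query to component $i$ discloses the label of the group of $i$ in the current stage. When a stage's period ends, all its labels are disclosed. By Step 3, both schedules last for at least $Q+1$ queries, for some $Q=\Omega(\mathcal T)$.

Suppose that the current and later stages of both chains are dormant at a query. Near that point, $\tilde H_i$ is determined by the labels disclosed up to and including that query:

- In the slow chain, $\vartheta=1$ and the later terms vanish. The current stage $j$ enters only through $k_{ij}$.
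- In Appendix B, $I_j=1$ at the current stage. The term $-4\psi(t_{j-1}-2)t_j$ cancels against part of $\omega_i$, leaving only $k_{ij}$. All other dependence on current or later labels vanishes locally.
- In Appendix C, the switches with index above the current stage $j$ vanish locally, at $a$ and at every $u^{l,b}$. The remaining terms involve only $\pi(1),\dots,\pi(j)$.

Call an index *heavy* at a query if the entry with that index exceeds $1/(2\sqrt N)$ in one of the blocks $s^j,w,a,u^{l,b}$. The radius of the domain is bounded independently of $m$, and so is the number of heavy indices.

Suppose that no label undisclosed before the query is heavy. Fewer than $n/40000$ labels of any current or later stage have been disclosed. The block paired with that stage's key has norm at most 100. So the corresponding $p_j$ or $t_j$ is strictly less than
$$\tfrac12+100\sqrt{1/40000}=1.$$
The entries $\alpha_j$, $a[j]$ and $u^{l,b}[j]$ are at most $1/2$. All current and later stages are therefore dormant.

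Now run the algorithm against the simulated oracle that always answers by the local formulas above. Given the random seed and the disclosed labels, each undisclosed label is uniform over the unused indices. By a union bound, the probability that one of the $Q+1$ queries has an undisclosed heavy label tends to zero as $m\to\infty$. Choose $m$ so that this probability is at most $1/2$.

Outside this event, the simulated run agrees with the true run, and both last stages are dormant at the output. The residual is then at least $8\varepsilon$. $\square$

**Remark D.1 (The conjecture of [14]).** Conjecture D.6 of [14] asks for the bound $\Omega(\sqrt NL\Delta/\varepsilon^2)$ in terms of a value gap $\Delta$. The slow chain alone gives this order when $L\Delta\ge C\sqrt N\varepsilon^2$. Its values span at most $3T_1$. When $p_{T_1}\le2$, testing the block used in Lemma A.1 against $s^j-3k_j$ shows that the residual is at least $1/6$. Keep $r_0^2=\Gamma E\sqrt N/L$, choose $E$ so that $E/r_0=48\varepsilon$, take $T_1=\lfloor\Delta/(3E)\rfloor$, and apply Step 4.

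This proves the conjectured rate for feasible queries in sufficiently high dimension. We do not claim the dimension threshold proposed in [14]. There is no conflict with Theorem 4.4, because $LD^2$ has order $\sqrt N\Delta$ on this instance.
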